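\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Outcome Imputation without a Dropout Model:\\ Minimax Rates over Many Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A main attraction of outcome imputation is that it needs no model for the missingness mechanism. We determine what this costs in a study with many visits. Suppose that the final outcome is bounded, that dropout is at random by an arbitrary unknown mechanism, and that every subject completes with probability at least $\pi$. Suppose also that the conditional means of the final outcome lie within $\delta$ of linear imputation models with $d$ coefficients in total. We show that the minimax error for the mean outcome is
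\[
n^{-1/2}+(d/n)^{\pi}+\delta ,
\]
up to logarithmic factors in the middle term. The upper bound holds for any number of visits, and the lower bound holds from $\log^2 n$ visits onwards. The positivity constant is therefore an exponent: the root-$n$ rate can be retained when $\pi>1/2$, and is lost by every estimator when $\pi<1/2$. The rate is attained by a new imputation procedure that is computed by linear programming and does not use $\pi$ or $\delta$. It comes with a finite-sample confidence interval and extends to nonlinear imputation models. In contrast, the variance of sequential regression imputation can grow exponentially in the number of visits for every $\pi<1$.
\end{abstract}

\section{Introduction}\label{sec-intro}

Longitudinal trials lose subjects over time, and the missing final outcomes are usually predicted from the measurements taken before dropout. \citet{Nordland2026} derive one-step estimators and valid standard errors for the treatment effect implied by such an imputation model, including a model for repeated measures. They deliberately leave aside the relation between this effect and the effect without missing data. When outcomes are missing at random they recommend a doubly robust estimator, which is consistent if either the imputation model or a dropout model is correct.

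One side of this protection is well understood. If the dropout probabilities are known and every subject completes with probability at least $\pi$, inverse probability weighting \citep{RRZ1995} estimates the mean of an outcome in $[-1,1]$ with variance at most $1/(n\pi)$, however many visits there are. This paper concerns the other side, on which imputation relies. We ask how accurately the mean can be estimated when the imputation models are correct, or nearly so, and nothing is known about dropout beyond missingness at random and positivity.

For a fixed number of visits, sequential regression \citep{BangRobins2005} converges at the root-$n$ rate. Its errors are passed from one regression to the next, however, and can be amplified geometrically. \citet{WFK2021} and \citet{Jia2024} prove exponential lower bounds for all estimators in the related problem of off-policy evaluation. Their overlap conditions concern one time point at a time and are weaker than positivity for the whole trajectory. For the mixed model for repeated measures, \citet{WangDu2021} prove robustness to misspecification when data are missing completely at random, and study missingness at random by simulation.

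The closest methods balance the predictors one visit at a time. \citet{VivianoBradic2021} do so for linear models of the final outcome over a fixed number of periods, and \citet{LiJiang2026} use recursive moment matching for off-policy evaluation. We use the same telescoping decomposition of the error. The remaining difficulty is that weights which are well chosen at each visit may still explode over many visits. To our knowledge, it has not been known whether this can be prevented without a dropout model.

We answer this question and determine the optimal rate. There are three main findings.

\begin{enumerate}
\item The explosion can be prevented to a precise extent. If the weight of a dropout is passed on only to subjects who already have about the same weight, then all moments of the weights of order below $1/(1-\pi)$ stay bounded over any number of visits. This gives an estimator with error of order $n^{-1/2}+(d/n)^\pi+\delta$, up to logarithms.
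\item No estimator does better. In particular, if $\pi<1/2$, the optimal rate is essentially $n^{-\pi}$ even for small and exactly correct imputation models.
\item Misspecification need not accumulate over visits. Errors of size $\delta$ in all the imputation models cost at most $2\delta(1-\pi)/\pi$ in total, and this constant is optimal.
\end{enumerate}

Section~\ref{sec-meth} presents the estimator, its guarantees, the lower bounds and a comparison with regression imputation. Section~\ref{sec-ex} applies the results to common imputation models, and Section~\ref{sec-dis} is a discussion. All proofs are in the Supplementary Material.

\section{Methods}\label{sec-meth}

\subsection{Setup \& Target Parameter}\label{sec-setup}

We consider one treatment arm. Results for a treatment effect follow by taking the difference between arms. Let $H_k$ denote the history up to visit $k=0,\dots,K$ in the absence of dropout, so that $H_k$ contains $H_{k-1}$. The final outcome $Y\in[-1,1]$ is part of $H_K$, and the target parameter is
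\[
\psi=\E[Y].
\]
Let $T\in\{0,\dots,K\}$ be the last visit attended. We observe $n$ iid copies of $(T,H_T)$. Write $M_k=\E[Y\mid H_k]$. The imputation model for visit $k<K$ is a class $\cF_k$ of functions of $H_k$. For constants $\pi\in(0,1)$ and $\delta\in[0,1]$ we use the following conditions.

\begin{itemize}
\item[(C1)] \emph{Missing at random.} $\Prob(T=k\mid T\ge k,H_K)=\lambda_k(H_k)$ for $k<K$.
\item[(C2)] \emph{Positivity.} $\prod_{k<K}\{1-\lambda_k(H_k)\}\ge\pi$ almost surely.
\item[(C3)] \emph{Imputation models.} For each $k<K$ there is an $f_k\in\cF_k$ with $|M_k-f_k(H_k)|\le\delta$ almost surely.
\end{itemize}

The functions $\lambda_k$ are otherwise arbitrary, and the distribution of the intermediate measurements is not modelled. Throughout,
\[
\eta=1-\pi,\qquad \gamma=\eta/\pi .
\]

The imputation models are \emph{linear} if $\cF_k=\{\theta^\top W_k:\theta\in\mathbb R^r\}$ for a vector $W_k=W_k(H_k)$ whose first coordinate is $1$. We impose no bounds or rank conditions on $W_k$ or $\theta$. More generally, the models have \emph{dimension at most $r$} if, for each $k$, the sets $\{f>u\}$ with $f\in\cF_k$ and $u\in\mathbb R$ form a class of Vapnik--Chervonenkis dimension at most $r$. For nonlinear classes we make the usual assumption that the suprema below are measurable. In both cases the total dimension is $d=Kr$.

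\subsection{Estimation \& Error Bounds}\label{sec-est}

The procedure moves forward in time and transfers the weight of each dropout to subjects who remain, in the spirit of the redistribution algorithm of \citet{Efron1967}. It has two tuning parameters, a number $s\in(0,1]$ and an integer $J\ge1$.

Divide each visit $k<K$ into $J$ \emph{rounds}. A subject with $T_i=k$ \emph{leaves} in one of these rounds, chosen uniformly and independently at random, and is \emph{present} until then. Subjects with $T_i=K$ never leave. Start with weights $g_i=1$ and process the rounds in chronological order. In a round of visit $k$, proceed as follows.

\begin{enumerate}
\item Stratify the subjects who are present at the start of the round by the value of $\lfloor\log g_i/\log(1+s)\rfloor$. Within a stratum, let $\cL$ be the subjects who leave in this round and $\cS$ the others.
\item In each stratum, choose $c\in[0,s]^{\cS}$ subject to
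\begin{equation}\label{eq:budget}
\sum_{i\in\cS}c_ig_i\le\sum_{i\in\cL}g_i
\end{equation}
so as to minimize the imbalance
\[
z(c)=\sup_f\Big|\sum_{i\in\cS}c_ig_if(H_{ik})-\sum_{i\in\cL}g_if(H_{ik})\Big| .
\]
The supremum is over the $f\in\cF_k$ with $|f(H_{ik})|\le2$ for all $i$ in the stratum, and is zero if there are none. Among minimizers, take the one of smallest Euclidean norm.
\item Replace $g_i$ by $(1+c_i)g_i$ for $i\in\cS$. The weights in $\cL$ are frozen.
\end{enumerate}

Let $G_i$ be the final weight of subject $i$. The estimator is
\[
\widehat\psi=\frac1n\sum_{i:\,T_i=K}G_iY_i .
\]
By \eqref{eq:budget}, the total weight of the subjects present never exceeds $n$. Hence $1\le G_i\le n$ and $|\widehat\psi|\le1$. For linear models, the minimization of $z$ is a linear program.

This is an imputation estimator. Put $\tilde Y_i=Y_i$ for completers. Then go through the rounds backwards, and give each subject in $\cL$ the value $\sum_{j\in\cS}c_jg_j\tilde Y_j/\sum_{j\in\cL}g_j$. These imputed values lie in $[-1,1]$, and $\widehat\psi=n^{-1}\sum_i\tilde Y_i$.

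Inference uses three observable quantities. Let $D$ be the sum of the minimized imbalances over all rounds and strata, and let
\[
U=\sum_{i:\,T_i<K}G_i,\qquad V=\sum_{i=1}^nG_i^2 .
\]

\begin{theorem}\label{thm:ci}
Assume (C1) and (C3). For all $n,K,s,J$ and $\alpha\in(0,1)$, we have $\Prob(|\widehat\psi-\psi|\le w_\alpha)\ge1-\alpha$, where
\[
w_\alpha=\frac1n\left\{\sqrt{(n+V)\log\frac{n+V}{n\alpha^2}}+D+2\delta U\right\}.
\]
\end{theorem}

The main point is that $D$, $U$ and $V$ can be controlled in advance.

\begin{theorem}\label{thm:upper}
Assume (C1)--(C3), and take $s=1/\log n$ and $J=\lceil\log^2n\rceil$. There are constants $C$ and $n_0$, depending only on $\pi$, such that the following hold for $n\ge n_0$, all $K$, and $d\le n$.
\begin{enumerate}
\item[(a)] For linear imputation models,
\[
\E|\widehat\psi-\psi|\le C\big\{n^{-1/2}+(d/n)^\pi\log^5n\big\}+2\gamma\delta .
\]
If $\pi>1/2$, the coefficient of $n^{-1/2}$ can be taken to be $(2\pi-1)^{-1/2}+o(1)$.
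\item[(b)] For arbitrary imputation models of dimension at most $r$,
\[
\E|\widehat\psi-\psi|\le C(d/n)^{\min(\pi,1/2)}\log^5n+2\gamma\delta .
\]
\end{enumerate}
The two displayed bounds also hold for $\E[w_\alpha]$, with $C$ depending on $\alpha$ as well.
\end{theorem}

The number of visits enters only through the number of coefficients $d$. The estimator does not depend on $\pi$ or $\delta$.

The role of the strata is as follows. When a subject of weight $g$ leaves, its weight goes in small portions to subjects of weight close to $g$. This increases $\sum_ig_i^p$ by at most about $pg^p$, for all $p\ge1$ at once. Every increase is received by a subject who is still present, and who will drop out later with probability at most $\eta$. The increases therefore form a geometric series with ratio about $p\eta$, and the number of visits plays no part.

\subsection{Optimality}\label{sec-lower}

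Consider linear imputation models in which the regressors are the recorded data, so that $H_k=(W_0,\dots,W_k)$ for $k<K$ and $H_K=(W_0,\dots,W_K,Y)$. Define the minimax error
\[
R_n(K,r,\pi,\delta)=\inf_{\tilde\psi}\,\sup\,\E|\tilde\psi-\psi| .
\]
The infimum is over all estimators, possibly randomized, and the supremum is over all laws satisfying (C1)--(C3).

\begin{theorem}\label{thm:lower}
Let $r\ge5$.
\begin{enumerate}
\item[(a)] There are constants $c>0$ and $n_0$, depending only on $\pi$, such that for $n\ge n_0$, $K\ge\log^2n$ and $d=Kr\le n$,
\[
R_n(K,r,\pi,\delta)\ge c\big\{n^{-1/2}+(d/n)^\pi\log^{-6}n+\delta\big\}.
\]
\item[(b)] If $\pi<1/2$, then for every fixed $K$,
\[
\liminf_{n\to\infty}\sqrt n\,R_n(K,r,\pi,0)\ge\tfrac18\{4\pi(1-\pi)\}^{-K/2}.
\]
\item[(c)] If $0<\delta\le\pi/2$, then
\[
\liminf_{K\to\infty}\,\inf_nR_n(K,r,\pi,\delta)\ge\frac{2\gamma\delta}{1+2\delta/\pi^2}.
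\]
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:upper}(a) up to logarithms. For $\pi>1/2$ and correct models, the root-$n$ rate is thus attainable up to $d\approx n^{1-1/(2\pi)}$ coefficients and no further.

Part (b) shows that the threshold is also visible in classical asymptotics with $K$ fixed. Above $\pi=1/2$, the limiting root-$n$ constant is at most $(2\pi-1)^{-1/2}$ for every $K$. Below it, the constant grows exponentially in $K$ for every estimator. Part (c) shows that the coefficient $2\gamma$ of $\delta$ cannot be reduced.

The following description of the least favourable laws explains the exponent. At each visit, a small fraction $\varepsilon$ of a risk group faces a dropout probability of $\eta$ and then exits the group. Nobody faces this risk twice, so positivity holds. The exposed subjects are determined by the recorded data, but in a way too irregular to learn. The analyst therefore sees a homogeneous group with dropout hazard $\eta\varepsilon$ at every visit. After $t/\varepsilon$ visits, the group contains a share $e^{-t}$ of the sample and carries weight $e^{\eta t}$, so it contributes $e^{-\pi t}$ to the mean. It vanishes from the sample when $e^{-t}\approx1/n$, and the contribution that is lost is $n^{-\pi}$.

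\subsection{Link to Regression Imputation}\label{sec-link}

Sequential regression starts from $Q_K=Y$. For $k=K-1,\dots,0$, it lets $Q_k$ be the least squares fit of $Q_{k+1}$ on $W_k$ among subjects with $T>k$, and it reports the sample mean of $Q_0$. This estimator also balances the regressors at every visit, but its implied weights may decrease and change sign. It does not satisfy Theorem~\ref{thm:upper}, however mild the dropout.

\begin{proposition}\label{prop:reg}
Let $\pi\in(0,1)$ and $1<\varrho<(1+\pi)/(2\sqrt\pi)$. There is a $c>0$ such that, for every $K$, some law satisfies (C1)--(C3) with linear models, $r=2$ and $\delta=0$, and gives sequential regression an asymptotic variance of at least $c\varrho^{2K}$.
\end{proposition}

For $\pi>1/2$, this growth is a defect of the method and Theorem~\ref{thm:upper} removes it. For $\pi<1/2$, Theorem~\ref{thm:lower}(b) shows that some exponential growth is unavoidable.

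\section{Imputation Model Examples}\label{sec-ex}

\subsection{Repeated measures imputation}

Let $X$ be a vector of baseline covariates and let $Y_1,\dots,Y_K=Y$ be repeated scores on a bounded scale. A mixed model for repeated measures with unstructured covariance predicts $Y$ linearly from $W_k=(1,X,Y_1,\dots,Y_k)$, which we pad with zeros to a common length. Theorem~\ref{thm:upper}(a) applies with $d\le K(K+\dim X)$. Only the conditional means of the final score need to be approximately linear. Nothing is assumed about normality, the covariances or the regressions among intermediate scores.

Intermittently missing intermediate scores can be included through the pairs $(\Delta_k,\Delta_kY_k)$, where $\Delta_k$ is the non-missingness indicator, as in \citet{Nordland2026}. Conditions (C1)--(C3) then refer to this history.

\subsection{Binary outcomes}

For a binary outcome, let $\cF_k=\{\operatorname{expit}(\theta^\top W_k):\theta\in\mathbb R^r\}$, where $W_k$ includes an intercept. The sets $\{f>u\}$ are half-spaces, so the dimension is at most $r$ and Theorem~\ref{thm:upper}(b) applies. The conditional expectation of a function in $\cF_{k+1}$ is typically not in $\cF_k$. Our results do not require it to be, since (C3) concerns only the true conditional means. The same holds for regression trees or neural networks of bounded size.

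\subsection{Hypothetical strategies}

Let $T$ be the last visit before an intercurrent event or loss to follow-up, and let $H_k$ be the history that would have been recorded without either. Then $\psi$ is the mean under a hypothetical strategy, and (C1) is sequential ignorability. The same coding covers a sustained treatment in an observational study, with $T$ the last visit before the first deviation from it. In such studies the probability of adhering throughout is often below one half. Theorem~\ref{thm:lower} then limits what can be guaranteed by correct outcome models alone.

\section{Discussion}\label{sec-dis}

The two sides of double robustness are not equally strong in long studies. Knowledge of the dropout mechanism gives the root-$n$ rate for every $\pi>0$. Correct imputation models give it only if $\pi$ is large enough, and otherwise give $n^{-\pi}$. Theorem~\ref{thm:lower} covers all estimators, so a doubly robust construction cannot avoid this when its dropout model is wrong. On the positive side, correct imputation models always suffice for a polynomial rate, and they suffice for root-$n$ inference in a trial where every subject is clearly more likely than not to complete.

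The results have limits. They require a bounded outcome and a monotone dropout time. The logarithmic factors and the default tuning have not been optimized, and we have not studied the procedure numerically. Theorem~\ref{thm:ci} holds for any tuning, so it remains available for other choices of $s$ and $J$. For nonlinear models, Theorem~\ref{thm:upper}(b) is optimal up to logarithms when $\pi\le1/2$, because linear models are a special case. We do not know whether its dependence on $d$ is optimal when $\pi>1/2$. The exact rate for fewer than $\log^2n$ visits also remains open.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Error decomposition and coverage}\label{sec-A}

Put $M_{-1}=\psi$, and note that $M_K=Y$. We follow the sum of $g_iM_{ik}$ over the subjects present, where $k$ is the current visit. It starts at $n\psi$ and ends at $n\widehat\psi$.

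On passing to visit $k$, the sum changes by $\sum_{i:\,T_i\ge k}g_i(M_{ik}-M_{i,k-1})$, where $g_i$ is the current weight. Let $N$ be the total of these changes over $k=0,\dots,K$.

In one stratum of one round, the sum changes by $\sum_{\cS}c_ig_iM_{ik}-\sum_{\cL}g_iM_{ik}$. The function $f_k$ in (C3) is bounded by $1+\delta\le2$ at all sample points, so it is included in the supremum defining $z$. By \eqref{eq:budget}, the change is at most $z(c)+2\delta\sum_{\cL}g_i$ in absolute value. Hence
\begin{equation}\label{eq:decomp}
n|\widehat\psi-\psi|\le|N|+D+2\delta U .
\end{equation}

\begin{lemma}\label{lem:mart}
Under (C1), $\E\exp(tN-t^2V/2)\le1$ for all real $t$, and $\E[N^2]\le\E[V]$.
\end{lemma}

\begin{proof}
For $x\in[-1,1]$ and $a\in\mathbb R$, let
\[
\Phi(x,a)=(\cosh a+x\sinh a)\exp(-ax-a^2/2).
\]
The function $a\mapsto\log(\cosh a+x\sinh a)-ax$ is the cumulant generating function of a centered $\pm1$ variable. It is nonnegative, it vanishes at $0$ together with its derivative, and its second derivative is at most $1$. Thus $e^{-a^2/2}\le\Phi(x,a)\le1$, and $\Phi(x,a)$ does not increase as $a$ moves away from $0$. Moreover, $e^{ax}\Phi(x,a)$ is affine in $x$. For a variable $X\in[-1,1]$ with mean $x$, this gives
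\begin{equation}\label{eq:affine}
\E[e^{a(X-x)}\Phi(X,a)]=\Phi(x,a).
\end{equation}

Consider the process $\exp(tN')\prod_{i=1}^n\Phi(M_i',tg_i)$. Here $N'$ is the part of $N$ accumulated so far, and $M_i'$ is the current conditional mean of subject $i$, frozen when the subject leaves. The process starts at a value of at most $1$. It cannot increase during a round, because only the weights change and they do not decrease.

On passing to visit $k$, condition on everything observed through the last round of visit $k-1$. This fixes the weights. By (C1), the variables $M_{ik}$ of the subjects present are independent with means $M_{i,k-1}$. By \eqref{eq:affine}, the conditional expectation of the process is unchanged.

The final value is at least $\exp(tN-t^2V/2)$, which proves the first claim. The second follows by expanding around $t=0$, since $N$ and $V$ are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
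We use the method of mixtures \citep{dlPKL2004}. Integrating Lemma~\ref{lem:mart} over $t\sim\mathcal N(0,1/n)$ gives
\[
\E\left[\sqrt{\frac n{n+V}}\exp\left\{\frac{N^2}{2(n+V)}\right\}\right]\le1 .
\]
By Markov's inequality, $N^2\le(n+V)\log\{(n+V)/(n\alpha^2)\}$ with probability at least $1-\alpha$. Combine this with \eqref{eq:decomp}.
\end{proof}

\section{Control of the weights and the imbalance}\label{sec-B}

In this section, conditioning on \emph{the past} means conditioning on the full histories $H_{1K},\dots,H_{nK}$ and on who left in each completed round. This fixes the current weights and strata, and the leaving times of the subjects present remain independent. By (C2), each of these subjects completes with conditional probability at least $\pi$. Since $\lambda_k\le\eta$, a subject who is present before round $j$ of visit $k$ leaves in that round with conditional probability
\begin{equation}\label{eq:haz}
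h_i=\frac{\lambda_k(H_{ik})/J}{1-(j-1)\lambda_k(H_{ik})/J}\le\frac\gamma J .
\end{equation}

\subsection{Moments of the weights}

The next lemma adapts the classical argument for increasing processes with bounded potential \citep{Garsia1973}.

\begin{lemma}\label{lem:mom}
Let $p\ge1$ and $\kappa_p=\eta p(1+s)^{2(p-1)}$. If $\kappa_p<1$, then
\[
\E\sum_{i=1}^nG_i^p\le\frac n{1-\kappa_p},\qquad
\E\sum_{i:\,T_i<K}G_i^p\le\frac{\eta n}{1-\kappa_p}.
\]
In particular, $\E[U]\le\gamma n$.
\end{lemma}

\begin{proof}
Weights in one stratum differ by a factor of at most $1+s$. Using $c_i\le s$ and then \eqref{eq:budget},
\[
\sum_{\cS}g_i^p\{(1+c_i)^p-1\}\le p(1+s)^{p-1}\sum_{\cS}c_ig_i^p\le p(1+s)^{2(p-1)}\sum_{\cL}g_i^p .
\]
Summing over strata and rounds gives
\begin{equation}\label{eq:growth}
\sum_iG_i^p\le n+p(1+s)^{2(p-1)}\sum_{i:\,T_i<K}G_i^p .
\end{equation}
Now write $G_i^p$ as $1$ plus its nonnegative increments over the rounds. Each increment is determined by the past at the end of its round, and it vanishes unless subject $i$ is still present at that time. The event $T_i<K$ then has conditional probability at most $\eta$. Hence
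\[
\E[I(T_i<K)G_i^p]\le\eta\,\E[G_i^p].
\]
All these expectations are finite, so substitution into \eqref{eq:growth} proves both bounds. For the last claim take $p=1$.
\end{proof}

\subsection{Imbalance}

Let $\Lambda=(r+2)\log(n+1)$. Since the weights lie in $[1,n]$, the number of pairs of a round and a stratum is at most
\[
B=KJ\{1+\log n/\log(1+s)\}.
\]

\begin{lemma}\label{lem:imb}
Let $J\ge4\gamma/s$, $p\ge1$ and $\kappa_p<1$. Suppose that the models are linear, or that they have dimension at most $r$ and $p\le2$. Then
\[
\E[D]\le38\,(B\Lambda)^{1-1/p}\{n/(1-\kappa_p)\}^{1/p}.
\]
\end{lemma}

\begin{proof}
Fix a round and a stratum, and condition on the past. Let $\xi_i=I(i\in\cL)$. These are independent Bernoulli variables with means $h_i\le s/4$, by \eqref{eq:haz}. Let $\nu=\sum_ih_i$, let $g^\ast$ be the largest weight in the stratum, and let $z^\ast$ be the minimized imbalance. The choice $c=0$ gives
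\begin{equation}\label{eq:triv}
\E[z^\ast]\le2g^\ast\nu .
\end{equation}

\emph{Linear models.} Put $a_i=g_iW_{ik}$. Consider the linear program that minimizes $\sum_{\cL}t_i$ over $t\in[0,1]^{\cL}$ and $c\in[0,s]^{\cS}$, subject to
\[
\sum_{\cS}c_ia_i=\sum_{\cL}(1-t_i)a_i .
\]
It is feasible, with $t=1$ and $c=0$. Let $\tau$ be its value. The intercept coordinate shows that an optimal $c$ satisfies \eqref{eq:budget}, and its imbalance is at most $2g^\ast\tau$. By duality,
\[
\tau=\sup_\theta\Big\{\sum_{\cL}\min(\theta^\top a_i,1)-s\sum_{\cS}(\theta^\top a_i)_+\Big\}.
\]
We have $\min(x,1)\le\int_0^1I(x>u)\,du\le x_+$. Therefore
\[
\tau\le\max_A\sum_{i\in A}\{\xi_i-s(1-\xi_i)\},
\]
where $A$ ranges over the sets $\{i:\theta^\top a_i>u\}$. By Sauer's lemma there are at most $(n+1)^{r+1}$ such sets. Since $h_i\le s/4$ and $s\le1$,
\[
\E e^{\xi_i-s(1-\xi_i)}=e^{-s}+h_i(e-e^{-s})\le1-(1-e^{-1})s+(e-e^{-1})s/4\le1 .
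\]
Jensen's inequality now gives $\E[\tau]\le\log\E[e^\tau]\le\Lambda$. Together with \eqref{eq:triv},
\begin{equation}\label{eq:lin}
\E[z^\ast]\le2g^\ast\min(\nu,\Lambda).
\end{equation}

\emph{General models.} Let $o_i=h_i/(1-h_i)\le s$ and $\zeta_i=\xi_i-o_i(1-\xi_i)$. The $\zeta_i$ are independent and centered, with $|\zeta_i|\le1$ and variance $o_i\le2h_i$. Put
\[
Z=\max_A\Big|\sum_{i\in A}\zeta_ig_i/g^\ast\Big| ,
\]
where $A$ ranges over the whole stratum and the sets $\{i:f(H_{ik})>u\}$. There are again at most $(n+1)^{r+1}$ sets. Bernstein's maximal inequality \citep[Section 2.5]{BLM2013} gives $\E[Z]\le2\sqrt{\nu\Lambda}+\Lambda/3$.

Take $c_i=\beta o_i$, with the largest $\beta\in[0,1]$ for which \eqref{eq:budget} holds. Then
\[
\sum_{\cL}g_if-\sum_{\cS}c_ig_if=\sum_i\zeta_ig_if+(1-\beta)\sum_{\cS}o_ig_if ,
\]
where $f$ is evaluated at $H_{ik}$. For $|f|\le2$ we have $f=-2+\int_{-2}^2I(f>u)\,du$, so the first term is at most $6g^\ast Z$ in absolute value. Also $(1-\beta)\sum_{\cS}o_ig_i=(-\sum_i\zeta_ig_i)_+\le g^\ast Z$, so the second term is at most $2g^\ast Z$ in absolute value. Thus $z^\ast\le8g^\ast Z$. Using this when $\nu\ge\Lambda$, and \eqref{eq:triv} otherwise, we obtain
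\begin{equation}\label{eq:gen}
\E[z^\ast]\le19g^\ast\min(\nu,\sqrt{\nu\Lambda}).
\end{equation}

\emph{Summation.} For the stated values of $p$, both \eqref{eq:lin} and \eqref{eq:gen} are at most $19g^\ast\nu^{1/p}\Lambda^{1-1/p}$. Furthermore, $(g^\ast)^p\nu\le2^p\sum_ih_ig_i^p$, which is the conditional expectation of $2^p\sum_{\cL}g_i^p$. H\"older's inequality, applied to the expectation and to the sum over rounds and strata, yields
\[
\E[D]\le38\,(B\Lambda)^{1-1/p}\Big(\E\sum_{i:\,T_i<K}G_i^p\Big)^{1/p}.
\]
Lemma~\ref{lem:mom} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $n$ so large that $J\ge4\gamma/s$ and
\[
p_0=(1-s)(1+s)^{-2/\eta}/\eta>1 .
\]
Since $p_0<1/\eta$, we have $\kappa_p\le1-s$ for $1\le p\le p_0$. Moreover, $1-1/p_0=\pi-O(1/\log n)$, so that
\begin{equation}\label{eq:expo}
x^{1-1/p_0}\le Cx^\pi\qquad\text{for }1/n\le x\le1 .
\end{equation}
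The tuning gives $B\Lambda\le Cd\log^5n$. Apply Lemma~\ref{lem:imb} with $p=p_0$ in case (a) and $p=\min(p_0,2)$ in case (b). This gives
\[
\E[D]/n\le C(d/n)^{1-1/p}\log^5n ,
\]
which by \eqref{eq:expo} is of the required order. Lemma~\ref{lem:mom} gives $2\delta\E[U]/n\le2\gamma\delta$. It remains to treat $N$ and $V$.

Suppose that $\pi>1/2$. Then $\kappa_2\to2\eta<1$, and Lemmas~\ref{lem:mart} and~\ref{lem:mom} give
\[
\E[N^2]\le\E[V]\le n/\{2\pi-1-o(1)\}.
\]
The error bounds follow from \eqref{eq:decomp}. By the Cauchy--Schwarz and Jensen inequalities, the square root in $w_\alpha$ has expectation at most $[(n+\E V)\log\{(n+\E V)/(n\alpha^2)\}]^{1/2}$, which is of order $\sqrt n$.

Suppose that $\pi\le1/2$. Then $p_0<2$, so $\sqrt V\le(\sum_iG_i^{p_0})^{1/p_0}$ and $\E\sqrt V\le(n\log n)^{1/p_0}$. Since $V\le n^3$, the contribution of the square root to $\E[w_\alpha]$ is at most
\[
Cn^{-\pi}\log n\,\{\log(n/\alpha)\}^{1/2},
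\]
by \eqref{eq:expo}. This proves the bounds on $\E[w_\alpha]$. Finally, Theorem~\ref{thm:ci} and $|\widehat\psi-\psi|\le2$ give $\E|\widehat\psi-\psi|\le\E[w_{1/n}]+2/n$. \qed

\section{Lower bounds}\label{sec-C}

The construction uses two known devices. One is a random partition that is too fine to be learned, as in \citet{RobinsRitov1997}; related constructions appear in \citet{Jia2024}. The other is moment matching \citep{WuYang2016}, which \citet{Zeng2024} use to obtain a term of order $d/n$, up to a logarithm, for a single time point. The chain below combines these with the positivity constraint to produce the exponent $\pi$.

We may restrict attention to estimators in $[-1,1]$. We repeatedly use the following bound. If two laws of the data, $P_+$ and $P_-$, are at total variation distance at most $v$, then every estimator satisfies
\begin{equation}\label{eq:lecam}
\tfrac12\E_+|\tilde\psi-b|+\tfrac12\E_-|\tilde\psi+b|\ge|b|(1-v).
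\end{equation}

\subsection{A chain of visits}

Fix an integer $1\le L\le K$, a number $a\in(0,1]$, and $\varepsilon>0$ with $y=1-(1+a)\varepsilon\ge0$. Fix also real numbers $\mu$ and $\Delta$ with $|\Delta|\le\delta$. Define $\mu_L=\mu$ and, for $k=L-1,\dots,0$,
\begin{equation}\label{eq:rec}
(1-\eta\varepsilon)\mu_k=y\mu_{k+1}+2\Delta\eta\varepsilon(1-\varepsilon),\qquad v_k=\mu_k+2\Delta(1-\varepsilon).
\end{equation}
With $\rho=y/(1-\eta\varepsilon)$ we have $1-\rho=(\pi+a)\varepsilon/(1-\eta\varepsilon)$, and therefore
\begin{equation}\label{eq:sol}
\mu_k=\rho^{L-k}\mu+(1-\rho^{L-k})\frac{2\Delta\eta(1-\varepsilon)}{\pi+a}.
\end{equation}
We require $|\mu|\le a$ and $|v_k|\le a$ for all $k<L$. By \eqref{eq:sol}, this holds in the two cases that we use:
\[
\text{$\Delta=0$ and $|\mu|\le a$},\qquad\text{or}\qquad\text{$\mu=0$ and $a=2|\Delta|/\pi$}.
\]

The record at visit $k$ is $W_k=(1,X_k,C_k,A_k,E_k)$. Here $X_k$ is uniform on $[0,1]$ and independent of the earlier history, and $C_k$ indicates that the subject is \emph{active}. A subject may become \emph{absorbed}. From then on $A_k$ equals the final outcome $Y$ and no dropout occurs; before absorption, $A_k=0$. The vector $E_k\in\{0,1\}^{r-4}$ is zero except in Section~\ref{sec-cells}. All subjects start active.

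Let $S_0,\dots,S_{L-1}\subset[0,1]$ be sets of Lebesgue measure $\varepsilon$. A subject who is active at visit $k<L$ evolves as follows in the full data.
\begin{itemize}
\item If $X_k\in S_k$, then $\lambda_k=\eta$. The subject is absorbed at visit $k+1$, with an outcome in $\{\pm1\}$ of mean $v_k$.
\item If $X_k\notin S_k$, then $\lambda_k=0$. With probability $a\varepsilon/(1-\varepsilon)$, the subject is absorbed at visit $k+1$, with an outcome in $\{\pm1\}$ of mean $-\pi v_k/a$. Otherwise the subject continues.
\end{itemize}
Subjects who continue from visit $L-1$ enter a \emph{terminal stage}, in which $Y$ has mean $\mu$. In the \emph{simple} terminal stage they remain active, do not drop out, and have $Y\in\{\pm1\}$.

By backward induction, the mean outcome among subjects active at visit $k<L$ is
\[
\varepsilon v_k-\pi\varepsilon v_k+y\mu_{k+1}=\eta\varepsilon v_k+y\mu_{k+1}=\mu_k ,
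\]
where the last equality is \eqref{eq:rec}. In particular, $\psi=\mu_0$. For an active subject, $M_k$ equals $v_k$ if $X_k\in S_k$, and it equals $(\mu_k-\varepsilon v_k)/(1-\varepsilon)=v_k-2\Delta$ otherwise. Hence
\[
|M_k-(v_k-\Delta)C_k-A_k|\le\delta\qquad(k<L).
\]
In the simple terminal stage, $M_k=\mu C_k+A_k$ for $L\le k<K$. Thus (C3) holds. Conditions (C1) and (C2) hold because each subject faces the risk of dropout at most once.

Now choose the sets $S_k$ at random. Divide $[0,1]$ into $N_0$ equal intervals. Independently for each interval and each $k$, let $S_k$ contain a cyclic subinterval of relative length $\varepsilon$ with a uniform starting point. Outside an event of probability at most $Ln^2/N_0$, the values $X_{1k},\dots,X_{nk}$ fall in distinct intervals for every $k<L$. Given such values, the indicators $I(X_{ik}\in S_k)$ are iid Bernoulli$(\varepsilon)$.

The target $\psi$ does not depend on the sets $S_k$, and $N_0$ can be arbitrarily large. It follows that $R_n$ is at least any Bayes risk in the \emph{averaged experiment}, in which these indicators are unobserved coin tosses independent of the $X_{ik}$.

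In the averaged experiment, a subject who is observed to be active at visit $k<L$ drops out with probability $\eta\varepsilon$ and continues with probability $y$. Otherwise the subject is observed to be absorbed. The outcome is then uniform on $\{\pm1\}$, because
\[
\varepsilon\pi v_k+a\varepsilon(-\pi v_k/a)=0 .
\]
We have shown the following. \emph{The observed data before the terminal stage have a law that is free of $\mu$ and $\Delta$, and the terminal stage is reached with probability $P=y^L$.}

\subsection{Misspecification}

Let $0<\delta\le\pi/2$. Take the simple terminal stage with $\mu=0$, $\Delta=\pm\delta$ and $a=2\delta/\pi$. The two observed laws coincide. By \eqref{eq:lecam} and \eqref{eq:sol}, for every $n$,
\[
R_n\ge(1-\rho^L)\frac{2\delta\eta(1-\varepsilon)}{\pi+2\delta/\pi}.
\]
Take $L=K$ and $\varepsilon=K^{-1/2}$. Then $\rho^K\le(1-\pi\varepsilon)^K\to0$, which proves Theorem~\ref{thm:lower}(c).

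Taking instead $L=1$ and $\varepsilon=1/2$ gives $R_n\ge\delta\eta/2$. Since $R_n$ is nondecreasing in $\delta$, this proves the term $c\delta$ of part (a) for all $\delta\le1$.

\subsection{A fixed number of visits}

From now on $\Delta=0$, so that $\psi=\rho^L\mu$.

Let $\pi<1/2$. Take the simple terminal stage with $L=K$, $y=\pi/\eta$, $a=1/(4\sqrt{nP})$, $\varepsilon=(1-y)/(1+a)$ and $\mu=\pm a$. For large $n$ we have $a\le1/2$. The Kullback--Leibler divergence between the two samples is then
\[
nPa\log\frac{1+a}{1-a}\le4nPa^2=\frac14 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
\[
\sqrt n\,R_n\ge\sqrt n\,\rho^Ka/2=\frac18\left(\frac{\sqrt y}{1-\eta\varepsilon}\right)^K .
\]
As $n\to\infty$, we have $1-\eta\varepsilon\to\pi+\eta y=2\pi$. This proves part (b).

The term $cn^{-1/2}$ of part (a) is the usual bound for a binary outcome that is independent of the history and never missing.

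\subsection{Many visits}\label{sec-cells}

Let $K\ge\log^2n$, $L=\lfloor K/2\rfloor$ and $a=1/\log n$. For a given $P\in[1/(4n),1/2]$, put $y=P^{1/L}$, $\varepsilon=(1-y)/(1+a)$ and $x=\log(1/P)$. Then
\[
L\varepsilon\ge\frac{x-x^2/(2L)}{1+a}\ge x-\frac{x^2}{2L}-ax\ge x-C ,
\]
and consequently
\begin{equation}\label{eq:amp}
\rho^L=P(1-\eta\varepsilon)^{-L}\ge Pe^{\eta L\varepsilon}\ge cP^\pi .
\end{equation}

First take the simple terminal stage with $P=1/(4n)$ and $\mu=\pm a$. The two samples have total variation distance at most $nP=1/4$. Therefore
\begin{equation}\label{eq:small}
R_n\ge cn^{-\pi}/\log n .
\end{equation}
Let $m=\lceil\log n\rceil$ and $q=\min\{(K-L)(r-4),\lfloor n/2\rfloor\}$, and note that $q\ge d/10$. If $q<400m^5/\eta^2$, then $d\le C\log^5n$, and \eqref{eq:small} already gives $R_n\ge c(d/n)^\pi\log^{-6}n$. Assume henceforth that $q\ge400m^5/\eta^2$, and take $P=q/n$.

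\emph{The terminal stage.} Choose $q$ labels $\ell=(k,j)$ with $L\le k<K$ and $1\le j\le r-4$. Each label has parameters $b_\ell\in[1,m^2]$ and $\sigma_\ell\in\{\pm1\}$. A subject entering the terminal stage receives a uniform label $\ell=(k,j)$, which is not recorded, and remains active without dropout until visit $k$. At visit $k$ the subject ceases to be active, in one of two ways.
\begin{itemize}
\item With probability $(\pi b_\ell+\eta)/m^2$, the vector $E_k$ is the $j$th unit vector and $\lambda_k=\eta/(\pi b_\ell+\eta)\le\eta$. The subject is absorbed at visit $k+1$ with $Y=a\sigma_\ell$.
\item Otherwise the subject is absorbed at visit $k$ with $Y=0$.
\end{itemize}
At each visit $k\ge L$, the conditional mean $M_k$ is the same for all active subjects, so $M_k$ is linear in $(C_k,A_k,E_k)$. Each subject still faces dropout at most once. Thus (C1)--(C3) hold, with
\[
\mu=\frac aq\sum_\ell\sigma_\ell\frac{\pi b_\ell+\eta}{m^2}\in[-a,a].
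\]
Given the label, the subject completes with $Y=a\sigma_\ell$, drops out, or shows $Y=0$, with respective probabilities
\begin{equation}\label{eq:three}
\pi b_\ell/m^2,\qquad\eta/m^2,\qquad1-(\pi b_\ell+\eta)/m^2 .
\end{equation}

\emph{Two priors.} Let $Z+m$ be Binomial$(2m,1/2)$, and put $u=\Prob(Z=0)\ge1/(2\sqrt m)$. A finite difference of order $2m$ annihilates polynomials of lower degree. Hence $\E[(-1)^ZQ(Z^2)]=0$ for every polynomial $Q$ of degree less than $m$.

Under the prior $\Pi_\pm$, let the pairs $(b_\ell,\sigma_\ell)$ be iid copies of $(Z^2,\pm(-1)^{Z-1})$ conditioned on $Z\ne0$. For the same polynomials,
\begin{equation}\label{eq:match}
\E_\pm[\sigma_\ell Q(b_\ell)]=\pm Q(0)\,u/(1-u).
\end{equation}
In particular, $\E_\pm[\mu]=\pm\bar\mu$ with $\bar\mu\ge a\eta/(2m^{5/2})$. By the lower bound on $q$,
\begin{equation}\label{eq:conc}
\E_\pm|\mu\mp\bar\mu|\le a/\sqrt q\le\bar\mu/10 .
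\end{equation}

\emph{Indistinguishability.} Reveal the label of every subject who is observed to reach the terminal stage. This can only help the estimator. The labels and the data before the terminal stage have a law that is free of all parameters. Given these, the terminal data for different labels are independent under each prior.

Consider a label carried by fewer than $m$ subjects. If none of them shows a nonzero outcome, the likelihood of their data depends only on $b_\ell$, which has the same law under both priors. Otherwise they show a common sign $\sigma$, and by \eqref{eq:three} the likelihood is
\[
\tfrac12(1+\sigma\sigma_\ell)\,Q(b_\ell)
\]
for a polynomial $Q$ of degree less than $m$ with $Q(0)=0$. By \eqref{eq:match}, its expectation is again the same under both priors.

The total variation distance between the two mixtures is therefore at most the probability that some label is carried by $m$ or more subjects. Each subject carries a given label with probability $P/q=1/n$. So this probability is at most $q\binom nmn^{-m}\le n/m!$, which is below $1/10$ for large $n$.

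Combining \eqref{eq:lecam}, \eqref{eq:conc} and \eqref{eq:amp}, we conclude that
\[
R_n\ge\tfrac45\rho^L\bar\mu\ge c(d/n)^\pi\log^{-7/2}n .
\]
We have now bounded $R_n$ below by a multiple of each of the three terms in Theorem~\ref{thm:lower}(a), and hence by a multiple of their sum. \qed

\section{Variance of sequential regression}\label{sec-D}

We prove Proposition~\ref{prop:reg}. Let $Y$ be uniform on $\{\pm1\}$ and independent of $(H_{K-1},T)$. Then $M_k=0$ for $k<K$, so every linear model is correct.

The estimator is linear in the outcomes of the completers. By the normal equations, their limiting weight is $\omega_{K-1}$, where $\omega_{-1}=1$ and $\omega_k$ is the linear function of $W_k$ satisfying
\begin{equation}\label{eq:omega}
\E[I(T>k)\omega_kW_k]=\E[I(T\ge k)\omega_{k-1}W_k].
\end{equation}
The asymptotic variance is $\E[I(T=K)\omega_{K-1}^2]$.

For an integer $m\ge1$, let $u_i=\pi^{|i|/2}I(|i|\le m)$, and put
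\[
a_m=\pi\sum_{i<0}u_iu_{i+1}+\sum_{i\ge0}u_iu_{i+1},\qquad
b_m=\pi\sum_{i\le0}u_i^2+\sum_{i>0}u_i^2 .
\]
As $m\to\infty$, we have $a_m\to(1+\pi)\sqrt\pi/\eta$ and $b_m\to2\pi/\eta$. Fix $m$ such that $a_m/b_m>\varrho$.

At baseline we record a class $(j,\sigma)$, with $-m\le j<K+m$ and $\sigma=\pm1$. Every class has mass $1$, except that $(0,-1)$ has mass $\pi$. The probabilities are these masses divided by their total $\mathcal M\le2(K+2m)$. The class $(0,-1)$ and the classes with $j\ge K$ never drop out. Every other class drops out with probability $\eta$ after visit $\max(j,0)$, and at no other time. Thus (C1) and (C2) hold.

Let $W_k=(1,\phi_k)$ with $\phi_k=\sigma u_{j-k}$, and let $\beta_k$ be the coefficient of $\phi_k$ in $\omega_k$. Among subjects with $T>k$, the mass of the class $(j,\sigma)$ is $\pi$ for $j\le k$ and $1$ for $j>k$. This is symmetric in $\sigma$, so each $\phi_l$ is orthogonal to the intercept in these populations. The second coordinate of \eqref{eq:omega} now reads
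\[
2b_m\beta_0=\eta,\qquad b_m\beta_k=a_m\beta_{k-1}\quad(k\ge1).
\]
The asymptotic variance is therefore at least
\[
\frac{2b_m\beta_{K-1}^2}{\mathcal M}\ge\frac{\eta^2}{4b_m(K+2m)}\left(\frac{a_m}{b_m}\right)^{2K-2}\ge c\varrho^{2K}. \qquad\qed
\]

\begin{thebibliography}{99}

\bibitem[Bang and Robins(2005)]{BangRobins2005}
Bang, H. and Robins, J.~M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

\bibitem[Boucheron et~al.(2013)]{BLM2013}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[de~la Pe\~na et~al.(2004)]{dlPKL2004}
de~la Pe\~na, V.~H., Klass, M.~J. and Lai, T.~L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability} 32, 1902--1933.

\bibitem[Efron(1967)]{Efron1967}
Efron, B. (1967). The two sample problem with censored data. \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability} 4, 831--853.

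\bibitem[Garsia(1973)]{Garsia1973}
Garsia, A.~M. (1973). \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin.

\bibitem[Jia et~al.(2024)]{Jia2024}
Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. \emph{Conference on Learning Theory}.

\bibitem[Li and Jiang(2026)]{LiJiang2026}
Li, X. and Jiang, N. (2026). Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

\bibitem[Nordland et~al.(2026)]{Nordland2026}
Nordland, A., Holst, K.~K., Redek, D., Pipper, C. and Iversen, A.~T. (2026). One-step outcome imputation: an alternative to multiple imputation. arXiv:2606.07174.

\bibitem[Robins and Ritov(1997)]{RobinsRitov1997}
Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

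\bibitem[Robins et~al.(1995)]{RRZ1995}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. \emph{Journal of the American Statistical Association} 90, 106--121.

\bibitem[Viviano and Bradic(2021)]{VivianoBradic2021}
Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time with potential local projections. arXiv:2103.01280.

\bibitem[Wang and Du(2021)]{WangDu2021}
Wang, B. and Du, Y. (2021). Improving the mixed model for repeated measures to robustly increase precision in randomized trials. arXiv:2110.09645.

\bibitem[Wang et~al.(2021)]{WFK2021}
Wang, R., Foster, D.~P. and Kakade, S.~M. (2021). What are the statistical limits of offline RL with linear function approximation? \emph{International Conference on Learning Representations}.

\bibitem[Wu and Yang(2016)]{WuYang2016}
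Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 3702--3720.

\bibitem[Zeng et~al.(2024)]{Zeng2024}
Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E.~H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\end{thebibliography}

\end{document}
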